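# Continuous Temporally Extended Metrics with Horizon-Free Guarantees on Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract**

A safe state abstraction should remain valid over long horizons and tolerate small errors in the model. The temporally extended metric of Amortila et al. (2019) bounds the bisimulation metric at every discount factor, but it is discontinuous in the transition probabilities. We construct smaller metrics that have the same kernel and are Lipschitz in the log-probabilities, and we determine exactly when they still bound the bisimulation metric. We then prove two guarantees on entire trajectories, neither of which depends on the horizon or on a mixing time. Suppose that two states of an $n$-state MDP are bisimilar up to a relative error $\alpha$ in the transitions. Every policy from one state can then be emulated exactly and online from the other, with an $O(n\alpha)$ fraction of discounted time spent on detours. For stationary policies no detours are needed: a single coupling keeps the trajectories together at each time, except with probability $O(\alpha n^2\log^6 n)$. Both powers of $n$ are optimal.

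## 1 Introduction

An agent that treats two states as interchangeable is betting that they will behave alike for as long as it runs. When safety is at stake, this bet concerns the trajectories as well as their expected return. It must also be made with a model that is only approximately correct.

The standard measure of similarity in a Markov Decision Process (MDP) is the bisimulation metric $d_\sim$ (Ferns, Panangaden, and Precup 2004). Amortila et al. (2019) introduced the *temporally extended (TE) metric* $d_\tau$, the least reward difference that a coupling can maintain forever. They proved that $d_\tau$ is a pseudometric whose kernel is bisimilarity and that $d_\sim\le d_\tau$. They also observed that an arbitrarily small change in a probability can move $d_\tau$ from 0 to 1. They suggested the approximate couplings of differential privacy as a remedy and left its development open.

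Earlier work on inexact transitions falls into three groups. Additive approximate liftings (Desharnais, Laviolette, and Tracol 2008; Haesaert, Soudjani, and Abate 2017) control trajectories, with an error that grows with the horizon. Classical uniform-in-time perturbation bounds depend on mixing (Mitrophanov 2005). Relative errors of size $\alpha$ change stationary distributions (O'Cinneide 1993; Thiede, Van Koten, and Weare 2015), optimal values (Solan 2003; Chatterjee 2012), and cumulative rewards of stationary policies (Zhang, Ji, and Du 2022) by $O(n\alpha)$, with no mixing assumption. This last group is the closest to our work. It compares expectations in two models on the same state space and does not couple their trajectories. Continuity of the undiscounted bisimilarity distance has been characterized by Fatmi et al. (2026).

We make three contributions. First, we sharpen the bound of Amortila et al. to $d_\sim\le d_\kappa\le d_\tau$, for a relaxed TE metric $d_\kappa$. Second, we show that approximately bisimilar states can emulate each other under arbitrary history-dependent policies, with overhead independent of the discount factor. Third, we give a horizon-free coupling of entire trajectories for stationary policies. The first result is elementary, and the other two are the main ones.

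Section 2 fixes notation. Sections 3 and 4 define the relaxed bisimulations and metrics. Section 5 gives the bounds and their optimality, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Background

We consider a finite MDP with states $\mathcal S$, transitions $p_a(s)\in\mathcal D(\mathcal S)$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. Let $n=|\mathcal S|$, and let $n_s$ be the number of states reachable from $s$, including $s$. Put $\rho(s,s')=\max_a|r(s,a)-r(s',a)|$. Policies may be randomized and history-dependent. A *stationary* policy is a map from states to actions.

The bisimulation metric is the pseudometric satisfying
$$d_\sim(s,s')=\max_a\{(1-\gamma)|r(s,a)-r(s',a)|+\gamma K(d_\sim)(p_a(s),p_a(s'))\},$$
where $K$ is the Kantorovich metric.

We write $\mu(\mathcal U)^\#\nu$ if some coupling of $\mu$ and $\nu$ is supported on the relation $\mathcal U$. The TE metric $d_\tau(s,s')$ is the least $\varepsilon$ for which $(s,s')$ lies in a relation $\mathcal U$ such that $x\mathcal Uy$ implies $\rho(x,y)\le\varepsilon$ and $p_a(x)(\mathcal U)^\#p_a(y)$ for all $a$.

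## 3 Approximate Bisimulation via Multiplicative Liftings

Write $\mu\approx_\alpha\nu$ if $e^{-\alpha}\mu\le\nu\le e^\alpha\mu$ pointwise. The following is a form of the lifting used for pure differential privacy (Barthe and Olmedo 2013).

**Definition 3.1** ($\alpha$-lifting). We write $\mu(\mathcal U)^\#_\alpha\nu$ if $\mu'(\mathcal U)^\#\nu$ for some distribution $\mu'\approx_\alpha\mu$.

**Lemma 3.1.** We have $\mu(\mathcal U)^\#_\alpha\nu$ if and only if $\mu(\mathcal U)^\#\nu'$ for some $\nu'\approx_\alpha\nu$. Moreover, an $\alpha$-lifting of $\mathcal U$ and a $\beta$-lifting of $\mathcal V$ compose to an $(\alpha+\beta)$-lifting of the composite relation.

**Definition 3.2** ($(\varepsilon,\alpha)$-bisimulation). A relation $\mathcal U$ is an *$(\varepsilon,\alpha)$-bisimulation* if $x\mathcal Uy$ implies:

1. $\rho(x,y)\le\varepsilon$;
2. $p_a(x)(\mathcal U)^\#_\alpha p_a(y)$ for all $a$.

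We write $s\sim_{\varepsilon,\alpha}s'$ if such a relation contains $(s,s')$.

The error $\alpha$ is allowed afresh at every step. There is no budget on its total.

## 4 Relaxed Temporally Extended Metrics

**Definition 4.1** (Relaxed TE metric). For a weight $\kappa>0$, let
$$d_\kappa(s,s')=\inf\{\varepsilon+\kappa\alpha\mid s\sim_{\varepsilon,\alpha}s'\}.$$

**Theorem 4.1.** The infimum is attained, and $d_\kappa$ is a pseudometric whose kernel is bisimilarity. We have $d_\kappa\le d_\tau$, with equality once $\kappa$ is large enough for the given MDP. If the rewards change by at most $\zeta$ and each $p_a(x)$ is replaced by some $p'_a(x)\approx_\eta p_a(x)$, then $d_\kappa$ changes by at most $2\zeta+2\kappa\eta$.

**A simple example** Two states with equal rewards enter an absorbing state of reward 1 with probabilities $1/3$ and $1/3+\eta$, where $0<\eta\le1/3$. Otherwise they enter an absorbing state of reward 0. This is the discontinuity noted by Amortila et al.: the TE distance is 1. The relaxed distance is at most $3\kappa\eta$.

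## 5 Comparing the Relaxed Metrics with Bisimulation Metrics and Trajectories

A smaller weight gives a smaller metric. We now ask how small the weight can be for each kind of guarantee.

### 5.1 Bounds

**Theorem 5.1.** If $\kappa\ge\gamma/(2(1-\gamma))$, then $d_\sim\le d_\kappa\le d_\tau$.

The weight grows with the horizon because $d_\sim$ forces both sides to play identical actions at identical times. This dependence disappears if one side may take detours.

**Definition 5.1** (Emulator). An *$\varepsilon$-emulator of $s$ from $s'$* is a randomized controller that starts in $s'$, receives actions one at a time from a user, and answers them with states. For every user policy $\pi$ there must be, on a common probability space:

1. a trajectory $(Z_i,A_i)_{i\ge0}$ with exactly the law of $\pi$ from $s$;
2. times $k_0<k_1<\cdots$, possibly infinite from some index on, such that at each finite $k_i$ the controller plays the user's action $A_i$, earns a reward within $\varepsilon$ of $r(Z_i,A_i)$, and answers $Z_{i+1}$.

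The *overhead* $D=1-(1-\gamma)\sum_i\gamma^{k_i}$ is the discounted fraction of time spent on all other steps.

The controller is not told the user's policy.

**Theorem 5.2.** If $s\sim_{\varepsilon,\alpha}s'$, then for each $\gamma$ there is an $\varepsilon$-emulator of $s$ from $s'$ such that, for every user policy,
$$\mathbb ED\le2\alpha\min(n_s,n_{s'}).$$

**Corollary 5.2.1.** Let $\kappa\ge2\min(n_s,n_{s'})$. For every $\gamma$ and every policy from $s$, there is a policy from $s'$ such that the two discounted returns, multiplied by $1-\gamma$, have laws within Kantorovich distance $d_\kappa(s,s')$. In particular,
$$(1-\gamma)|V^*(s)-V^*(s')|\le d_\kappa(s,s')\le d_\tau(s,s').$$

Detours make the emulated trajectory lag, whereas the exact TE metric compares rewards at the same instant. The next theorem recovers this synchronous guarantee.

**Theorem 5.3.** There is an absolute constant $C$ with the following property. Let $s\sim_{\varepsilon,\alpha}s'$, and let $\pi$ be stationary. There are a policy $\pi'$ from $s'$ and a single coupling of the two infinite trajectories whose rewards satisfy
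$$\Pr(|R_k-R'_k|>\varepsilon)\le C\alpha\,n_s^2\log^6(2n_s)\qquad\text{for every }k\ge0.$$
Thus $\sup_k\mathbb E|R_k-R_k'|\le d_\kappa(s,s')$ can be achieved whenever $\kappa\ge Cn_s^2\log^6(2n_s)$.

Because one coupling serves all times, the theorem controls every functional of the reward sequence that is Lipschitz for a weighted $\ell^1$ distance with weights summing to 1. Closeness of the distributions at each separate time would not give this.

The bounds count the states on one side only, which makes them suitable for abstraction.

**Corollary 5.3.1.** Let $\phi$ map a finite MDP of any size onto an abstract MDP with $m$ states. Suppose that, for all $x$ and $a$,
$$|r(x,a)-\hat r(\phi(x),a)|\le\varepsilon\quad\text{and}\quad\phi_*p_a(x)\approx_\alpha\hat p_a(\phi(x)).$$
Then $|V^*(x)-\hat V^*(\phi(x))|\le(\varepsilon+2m\alpha)/(1-\gamma)$. Under any stationary abstract policy, the image under $\phi$ of the true trajectory can be coupled with the abstract trajectory so that, at each time, they differ with probability at most $C\alpha m^2\log^6(2m)$.

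### 5.2 Optimal Weights

**Theorem 5.4.**

1. If $\kappa<\gamma/(2(1-\gamma))$, then $d_\sim\le d_\kappa$ fails in some four-state MDP.
2. If the value bound of Corollary 5.2.1 holds for all $\gamma$ in all MDPs with $n=4m+2$ states, then $\kappa\ge m/2$.
3. If the last conclusion of Theorem 5.3 holds in all MDPs with $n=4m\ge8$ states, then $\kappa\ge cn^2$ for an absolute $c>0$.

The threshold in Theorem 5.1 is therefore exact. Theorem 5.2 is optimal up to a constant, and Theorem 5.3 is optimal up to logarithms.

## 6 Discussion

Horizon-free guarantees on trajectories survive the passage from exact to approximate couplings. The cost is linear in the number of states when detours are allowed, and quadratic up to logarithms when time must be kept exactly.

The metrics are continuous under perturbations that preserve supports. Some restriction of this kind is necessary for any discount-free value bound that vanishes on bisimilar states. Indeed, adding an arbitrarily small leak to an absorbing state can change its long-run reward from 0 to 1.

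Theorem 5.3 has three limitations. Its coupling may depend on the future, although the policy $\pi'$ does not. The logarithmic factor may be unnecessary. We also do not know whether the theorem extends to non-stationary policies.

# A Proofs

**Proof of Lemma 3.1.** Let $\lambda$ couple $\mu'\approx_\alpha\mu$ and $\nu$ on $\mathcal U$. Then $\lambda(x,y)\mu(x)/\mu'(x)$ has the same support, first marginal $\mu$, and second marginal $\nu'\approx_\alpha\nu$. The converse is symmetric.

For composition, write $\mu\approx_\alpha\mu'(\mathcal U)^\#\nu(\mathcal V)^\#\xi'\approx_\beta\xi$. Glue the two exact couplings along $\nu$, and use the first assertion to move the error $\beta$ to the left. □

**Proof of Theorem 4.1.** For a fixed relation, compactness of the set of couplings shows that the admissible $(\varepsilon,\alpha)$ form either the empty set or a closed quadrant $[\varepsilon_0,\infty)\times[\alpha_0,\infty)$. There are finitely many relations, and the full relation is a $(1,0)$-bisimulation. Hence the infimum is attained.

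The identity relation and Lemma 3.1 give the pseudometric axioms. Restricting to $\alpha=0$ gives $d_\tau$, and for large $\kappa$ every relation with $\alpha_0>0$ costs more than 1. By attainment, $d_\kappa$ and $d_\tau$ have the same kernel, which is bisimilarity (Amortila et al. 2019, Theorem 4.2).

By Lemma 3.1, an $(\varepsilon,\alpha)$-bisimulation of either the original or the perturbed MDP is an $(\varepsilon+2\zeta,\alpha+2\eta)$-bisimulation of the other. □

**Proof of Theorem 5.1.** If $\mu'\approx_\alpha\mu$, the density $\mu'/\mu$ has mean 1 and lies in $[e^{-\alpha},e^\alpha]$. Convexity gives $\|\mu-\mu'\|_{TV}\le\tanh(\alpha/2)\le\alpha/2$.

Let $\Delta$ be the maximum of $d_\sim$ on an $(\varepsilon,\alpha)$-bisimulation. Since $d_\sim\le1$, the triangle inequality for $K(d_\sim)$ gives $\Delta\le(1-\gamma)\varepsilon+\gamma(\Delta+\alpha/2)$. Rearranging proves the claim. □

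**The shadow state.** We use the policy refinement construction of Haesaert, Soudjani, and Abate (2017). Fix an $(\varepsilon,\alpha)$-bisimulation $\mathcal U\ni(s,s')$. For each $(x,y)\in\mathcal U$ and each $a$, choose a coupling on $\mathcal U$ of some $q_a(x,y)\approx_\alpha p_a(x)$ with $p_a(y)$. These couplings define a *pair MDP* with states $W_k=(X_k,Y_k)\in\mathcal U$, started at $(s,s')$.

An agent whose real state is $Y_k$ can maintain the *shadow* $X_k$ by sampling it conditionally on each observed transition. Every policy of the pair MDP is thus implementable from $s'$.

**Proof of Theorem 5.2.** The emulator performs rejection sampling and undoes each rejected step. In the pair MDP, let $T_x\ge0$ be the first time at which the shadow equals $x$. Let $v_x(w)$ be the maximum of $\mathbb E_w\gamma^{T_x}$ over policies.

Given the user's action $a$ at $(x,y)$, play $a$. If the shadow moves to $x'$, accept the step with probability
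$$e^{-\alpha}\,\frac{p_a(x)(x')}{q_a(x,y)(x')}\in[e^{-2\alpha},1].$$
On acceptance, answer $x'$. On rejection, follow an optimal policy for $v_x$ until the shadow is at $x$, and then try $a$ again.

Given the past, each attempt is accepted with outcome $x'$ with probability $e^{-\alpha}p_a(x)(x')$. Every answer therefore has the correct conditional law. If some action is never answered, complete $(Z_i,A_i)$ using fresh randomness. Rewards at accepted steps are within $\varepsilon$ because $W_k\in\mathcal U$. So this is an $\varepsilon$-emulator.

A rejection at time $k$ with $X_k=x$ wastes that step and the return journey. Its conditional expected contribution to $D$ is $\gamma^k(1-\gamma v_x(W_{k+1}))$. Given the past and $W_{k+1}$, rejection has probability at most $2\alpha$. Hence
$$\mathbb ED\le2\alpha\sum_x\mathbb E\sum_{k:X_k=x}\gamma^k\bigl(1-\gamma v_x(W_{k+1})\bigr).$$

Let $k^+\le\infty$ be the next visit of the shadow to $x$ after time $k$. The actual run is a policy of the pair MDP, so optimality of $v_x$ gives
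$$\gamma^k(1-\gamma v_x(W_{k+1}))\le\mathbb E[\gamma^k-\gamma^{k^+}\mid\text{past},W_{k+1}].$$
For each $x$, the differences $\gamma^k-\gamma^{k^+}$ telescope to at most 1. The shadow visits only states reachable from $s$, so $\mathbb ED\le2\alpha n_s$. This state-by-state accounting parallels that of Thiede, Van Koten, and Weare (2015).

Alternatively, end each detour when the real state returns to $y$, and then reset the shadow to $x$. The same argument, with hitting times in the original MDP, gives $2\alpha n_{s'}$. □

**Proof of Corollary 5.2.1.** Run the emulator with the given policy as user. Since $k_i\ge i$, the user's normalized return exceeds $(1-\gamma)\sum_i\gamma^{k_i}r(Z_i,A_i)$ by a number in $[0,D]$. The real normalized return exceeds the corresponding sum of real rewards by a number in $[0,D]$. The two returns thus differ by at most $\varepsilon+D$. For the value bound, apply this to optimal policies in both directions. □

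Theorem 5.3 follows from a result about chains under history-dependent perturbations.

**Theorem A.1.** Let $P$ be a stochastic matrix on $n\ge2$ states. Let $X$ be any process with $X_0=s$ such that $Q_j:=\mathrm{Law}(X_{j+1}\mid X_0,\dots,X_j)\approx_\alpha P(X_j,\cdot)$ for all $j$. Then $X$ can be coupled with a $P$-chain $Z$ from $s$ so that
$$\sup_k\Pr(X_k\ne Z_k)=O(\alpha n^2\log^6n).$$

*Proof.* **Step 1: the effect of one transition.** Let $R$ be any stochastic matrix on $n$ states. Run an $R$-chain $(U_k)$ from $x$, with return time $\tau\le\infty$. Put
$$u_k=R^k(x,x),\qquad b_k(y)=\Pr(U_k=y,\ \tau>k),\qquad\xi_k=1_{k=0}+\mathbb E|u_{k-\tau}-u_k|,$$
where terms with negative index are zero. We claim that
$$\sum_k\xi_k\le\Gamma,\qquad\Gamma=O(n\log^6n).\tag{1}$$
If $R$ is positive, then $\sum_ku_kz^k=1/g(z)$, where
$$g(z)=1-\mathbb Ez^\tau=\det(I-zR)/\det(I-zR_{-x})$$
and $R_{-x}$ omits row and column $x$. So (1) is Theorem B.1 below. Each $\xi_k$ is continuous in $R$, and Fatou's lemma extends (1) to all $R$.

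Write $*$ for convolution in time. The last-exit decomposition gives $R^k(x,y)=(u*b(y))_k$. For $k\ge1$, the first-return decomposition gives
$$R^{k-1}(U_1,y)=\mathbb E\bigl[1_{U_k=y,\,\tau>k}+R^{k-\tau}(x,y)1_{\tau\le k}\mid U_1\bigr].$$
Thus $\mathbb E|R^{k-1}(U_1,y)-R^k(x,y)|\le(\xi*b(y))_k$.

Let $Q\approx_\alpha R(x,\cdot)$ and $\delta=e^\alpha-1$. The signed measure $Q-R(x,\cdot)$ has mass zero and absolute value at most $\delta R(x,\cdot)$. Therefore
$$\bigl|\bigl((Q-R(x,\cdot))R^{k-1}\bigr)(y)\bigr|\le\delta\,(\xi*b(y))_k.\tag{2}$$
We may assume $4\alpha n\Gamma\le1$, as otherwise the theorem is trivial. Then $\delta\le2\alpha$ and $\delta n\Gamma\le1/2$.

**Step 2: visits of the perturbed process.** Let $c^x_i$ be the probability that a $P$-chain from $x$ does not return at times $1,\dots,i$. Fix a finite $T$ and put
$$\Lambda=\max_{x,\ k\le T}\ \sum_{j\le k}\Pr(X_j=x)\,c^x_{k-j}.$$
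Every nonnegative sequence $\xi$ of sum at most $\Gamma$ satisfies
$$\sum_{j<k}\Pr(X_j=x)(\xi*c^x)_{k-j}\le\Gamma\Lambda\qquad(k\le T).\tag{3}$$

We show that $\Lambda\le2$. Fix $x_0$, and let $h_i(x)$ be the probability that a $P$-chain from $x$ avoids $x_0$ at times $0,\dots,i$. Then $h_0=1-1_{x_0}$ and $Ph_{i-1}=h_i+c_i^{x_0}1_{x_0}$. Telescoping $\mathbb Eh_{k-j}(X_j)$ in $j$ gives
$$\sum_{j\le k}\Pr(X_j=x_0)c^{x_0}_{k-j}\le1+\sum_{j<k}\mathbb E\bigl|(Q_j-P(X_j,\cdot))h_{k-j-1}\bigr|.$$
When $X_j=x_0$, the absolute value is at most $\delta c^{x_0}_{k-j}$. When $X_j=x\ne x_0$, apply (2) to $P$ with $x_0$ made absorbing, and sum over $y\neq x_0$. Since $\sum_{y\ne x_0}b_i(y)\le c_i^x$, the absolute value is at most $\delta(\xi*c^x)_{k-j}$.

By (3), $\Lambda\le1+\delta n\Gamma\Lambda$. Hence $\Lambda\le2$ for every $T$.

**Step 3: the coupling.** We use the maximal coupling theorem (Griffeath 1975; Goldstein 1979). It states that two $P$-chains with initial laws $\mu,\nu$ have a coupling under which, for every $i$, they differ at time $i$ with probability $\|\mu P^i-\nu P^i\|_{TV}$.

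Let $X^{(j)}$ follow the law of $X$ up to time $j$ and $P$ afterwards. Couple $X^{(j)}$ and $X^{(j+1)}$ by sharing their history up to time $j$ and then, conditionally on it, coupling maximally. Glue these couplings successively for $j=0,1,\dots$.

The process $Z=X^{(0)}$ is a $P$-chain. The paths $X^{(j)}$ stabilize coordinatewise to a process with the law of $X$, whose value at time $k$ is $X_k^{(k)}$. By (2) with $R=P$ and by (3),
$$\Pr(X_k\ne Z_k)\le\sum_{j<k}\mathbb E\bigl\|(Q_j-P(X_j,\cdot))P^{k-j-1}\bigr\|_{TV}\le2\delta n\Gamma\le4\alpha n\Gamma.\qquad\square$$

**Proof of Theorem 5.3.** Let $\pi'$ maintain the shadow and play $\pi(X_k)$. Given its own past, the shadow moves by a mixture of laws that are each $\approx_\alpha p_{\pi(X_k)}(X_k)$. Apply Theorem A.1 on the $n_s$ reachable states, the case $n_s=1$ being trivial. Glue the resulting coupling $(Z,X)$ to $(X,Y)$. Whenever $Z_k=X_k$, the actions agree and the rewards differ by at most $\varepsilon$. □

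**Proof of Corollary 5.3.1.** The pairs $(\phi(x),x)$ form an $(\varepsilon,\alpha)$-bisimulation on the disjoint union of the two MDPs, and the shadow is $\phi(Y_k)$. Apply Corollary 5.2.1 and Theorem A.1. □

**Proof of Theorem 5.4.** Each example has two copies of one transition graph. Corresponding states have equal rewards and transitions related by $\approx_\alpha$, so their $d_\kappa$-distance is at most $\kappa\alpha$.

1. Each copy has two states, with rewards 0 and 1. One action stays in place. The other moves to the reward-1 state with probability $p=e^\alpha/(1+e^\alpha)$ in the first copy and $1-p$ in the second, and otherwise to the reward-0 state.

   Pairs with different rewards have $d_\sim=1$. Let $\Delta$ be the least distance between corresponding states, and let $\delta=2p-1=\tanh(\alpha/2)$. Then $\Delta\ge\gamma(\delta+(1-\delta)\Delta)$, so $\liminf_{\alpha\to0}\Delta/\alpha\ge\gamma/(2(1-\gamma))$.

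2. We use a gambler's ruin chain, in the spirit of Hellman and Cover (1970). Each copy is a walk on $\{-m,\dots,m\}$ with absorbing ends, reward 1 at $m$ and reward 0 elsewhere. The upward probabilities are $p$ and $1-p$, with $p$ as above. As $\gamma\to1$, the normalized values at 0 differ by $\tanh(m\alpha/2)$. Let $\alpha\to0$.

3. Each copy has one action and states $x_0,\dots,x_m,y_1,\dots,y_{m-1}$. Write $y_m=x_0$. For $i<m$, state $x_i$ moves to $x_{i+1}$ with probability $p$ and otherwise to $y_{i+1}$, and $y_i$ moves to $y_{i+1}$. State $x_m$ moves to $x_0$. The second copy uses $e^\alpha p$ in place of $p$, which is admissible for small $p$.

   The index increases by 1 modulo $m$ at every step except $x_m\to x_0$. Let $N$ count these exceptional steps up to time $k=m\lfloor m^2p^{-m}\rfloor$, so that the index at time $k$ is $-N$ modulo $m$. As $p\to0$, $N$ converges in law to a Poisson variable, of mean $m^2$ in the first copy and $m^2e^{m\alpha}$ in the second.

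   Let $\zeta=\exp(2\pi\sqrt{-1}/m)$. The limit $\exp(m^2e^{m\alpha}(\zeta-1))$ of $\mathbb E\zeta^N$ has derivative of modulus at least $4e^{-2\pi^2}m^2$ at $\alpha=0$. Give index $i$ the reward $\frac12+\frac12\mathrm{Re}(\omega\zeta^{-i})$, where $|\omega|=1$ rotates this derivative onto the real axis. Letting $p\to0$ and then $\alpha\to0$ in $|\mathbb ER_k-\mathbb ER_k'|\le\kappa\alpha$ gives $\kappa\ge2e^{-2\pi^2}m^2$. □

# B A Renewal Inequality

For a power series $h$, let $\|h\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. We write $\lesssim$ for inequality up to an absolute constant and $\equiv$ for congruence modulo $2\pi$.

**Theorem B.1.** Let $\tau$ be a random positive integer. Suppose that $g(z)=1-\mathbb Ez^\tau$ is a ratio of polynomials of degree at most $n$, where $n\ge2$, and that the denominator has no zero in the closed unit disc. With $L=\lceil\log_2(4n)\rceil$,
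$$\mathbb E\,\bigl\|(1-z^\tau)/g\bigr\|\lesssim nL^6.$$

*Proof.* We split the unit circle according to the size of $|g|$ and show that only $O(nL)$ sizes matter. Write $g(\theta)$ for $g(e^{i\theta})$, and define
$$e_\theta=1-e^{i\theta\tau},\qquad\psi(\theta)=\mathrm{Re}\,g(\theta)=\tfrac12\mathbb E|e_\theta|^2,$$
$$M(t)=\mathbb E\min(1,|t|\tau)^2,\qquad\beta_q=\Pr(q\nmid\tau).$$
A *scale* is a number $\lambda\in\{2,1,\frac12,\dots\}$. Put $K_\lambda=\{\theta:|g(\theta)|\le\lambda\}$, so that $K_2$ is the whole circle. The use of sums of points in such level sets goes back to Halász (1977). We need four facts.

- **(F1)** The functions $|e_\theta|$, $\sqrt\psi$, $\sqrt M$ and $\sqrt{|g|}$ are even and subadditive. For the last, use $e_{\theta+\theta'}=e_\theta+e_{\theta'}-e_\theta e_{\theta'}$ and Cauchy–Schwarz.
- **(F2)** The function $\psi$ has at most $2n$ local minima on the circle, and each component of a set $\{\psi\le\nu\}$ contains one. Indeed, $\psi$ is a nonconstant ratio of trigonometric polynomials of degree at most $n$, so $\psi'$ has at most $4n$ zeros.
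- **(F3)** If $\theta,\theta'$ lie in one component of $\{\psi\le\nu\}$, then $\theta-\theta'\equiv t$ with $M(t)\le28\nu$. To see this, let $t$ be the signed length of an arc joining them in the component. By (F1), $\psi\le4\nu$ between 0 and $t$. Average over this interval and use $1-(\sin y)/y\ge\min(1,y^2)/7$.
- **(F4)** We have $\mathbb E\min(1,|t|\tau)\le|g(t)|+2M(t)$, because $\min(1,y)\le\sin y+2\min(1,y)^2$ for $y\ge0$.

**Step 1: approximate periods.** *For every $\theta$ there are an integer $1\le q\le2n$ and a real $t$ with*
$$q(\theta-t)\equiv0\quad\text{and}\quad\beta_q+M(t)\lesssim n^2\psi(\theta).\tag{4}$$

The points $0,\theta,\dots,2n\theta$ lie in $\{\psi\le4n^2\psi(\theta)\}$, so two share a component. Hence $j\theta\equiv t_0$ for some $1\le j\le2n$, with $M(t_0)\lesssim n^2\psi(\theta)$. Put $t=t_0/j$, and let $q$ be the order of $\theta-t$ modulo $2\pi$, a divisor of $j$.

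If $q\nmid\tau$ and $|t_0|\tau\le1$, then $\theta\tau$ is at distance at least $(2\pi-1)/j$ from $2\pi\mathbb Z$, so $|e_\theta|\ge1/j$. Thus $\beta_q\le M(t_0)+2j^2\psi(\theta)$, which proves (4).

**Step 2: the size of $e_\theta$.** Let $N_\lambda$ count the local minima of $\psi$ with value in $[\lambda/n^2,9n^2\lambda]$. By (F2), $\sum_\lambda N_\lambda\lesssim nL$. We claim that
$$\mathbb E|e_\theta|\lesssim\lambda(1+N_\lambda)\qquad(\theta\in K_\lambda).\tag{5}$$

Let $J=N_\lambda+1\le3n$. The points $\theta,\dots,J\theta$ lie in $\{\psi\le J^2\lambda\}$. Either two of them share a component, or one shares a component with a local minimum of value below $\lambda/n^2$. Apply (F3), and in the second case also apply (4) to that minimum. In both cases we obtain $1\le j\le J$, $q$ and $t$ such that $\beta_q+M(t)\lesssim J^2\lambda$ and $j\theta\tau\equiv t\tau$ whenever $q\mid\tau$.

Let $\varphi\in(-\pi,\pi]$ satisfy $\varphi\equiv\theta\tau$, so that $\mathbb E\varphi^2\lesssim\lambda$. The event
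$$E=\{q\mid\tau,\ |t|\tau\le1,\ |\varphi|\le1/J\}$$
has $\Pr(E^c)\lesssim J^2\lambda$. On $E$ we have $j\varphi=t\tau$, so $\sin\varphi$ has a fixed sign there. By Cauchy–Schwarz,
$$\mathbb E|\sin\varphi|\le|\mathbb E\sin\varphi|+2\mathbb E[|\varphi|1_{E^c}]\lesssim J\lambda.$$
Since $\mathbb E|e_\theta|\le\psi(\theta)+\mathbb E|\sin\varphi|$, this proves (5).

We next move the supremum inside the expectation, using dissociated sets as in Chang (2002):
$$S_\lambda:=\mathbb E\sup_{\theta\in K_\lambda}|e_\theta|\lesssim\lambda(LN_\lambda+L^2).\tag{6}$$
Call $t$ *short* if $M(t)\le28L^2\lambda$. Call a list in $K_\lambda$ *independent* if no nontrivial combination of it with coefficients in $\{0,\pm1\}$ is congruent to a short number. No list of length $L$ is independent, because two of its $2^L>2n$ subset sums share a component of $\{\psi\le L^2\lambda\}$.

Take a maximal independent list $\theta_1,\dots,\theta_d$, so that $d<L$. Every $\theta\in K_\lambda$ is congruent to a $\{0,\pm1\}$-combination of it plus a short $t$. By (F1), $|g(t)|\le L^2\lambda$, so (F4) gives $\mathbb E\min(1,|t|\tau)\le57L^2\lambda$. By monotone convergence the same bound holds for the supremum $t^*$ of these $|t|$. Now (6) follows from (5) and
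$$\sup_{K_\lambda}|e_\theta|\le\sum_{i\le d}|e_{\theta_i}|+2\min(1,t^*\tau).$$

**Step 3: at most scales, $e_\theta$ is nearly proportional to $g(\theta)$.** Put
$$Y_\lambda=\lambda^{-2}\,\mathbb E\sup_{\theta,\theta'\in K_\lambda}|e_\theta g(\theta')-e_{\theta'}g(\theta)|.$$
By (6), $Y_\lambda\le2S_\lambda/\lambda\lesssim n^2$. We claim that
$$\sum_\lambda\min(1,n^2Y_\lambda)\lesssim nL.\tag{7}$$

For $\theta\in K_\lambda$, take $q,t$ from (4). Then $|g(t)|\le\lambda+2\beta_q$. By (F4), both $\beta_q$ and $\mathbb E\min(1,|t|\tau)$ are at most $\nu:=C_1n^2\lambda$, for an absolute $C_1$. Discarding $O(L)$ scales, assume $\nu<1/2$.

The function $G(s)=\mathbb E[1-(1+s)^{-\tau}]$ is increasing and concave on $[0,\infty)$. It satisfies $G(s)\le\mathbb E\min(1,s\tau)$ and $G(1)\ge1/2$. Choose $s<1$ with $G(s)=\nu$. Then $|t|\le s$.

Let $B$ be the union of the events $\{q\nmid\tau\}$ over all $q\le2n$ with $\beta_q\le\nu$. Put $\chi=\min(1,s\tau)$ and $\Delta=3(1_B+\chi^2)$. Neither depends on $\theta$. Off $B$ we have $e_\theta=1-e^{it\tau}$, so in all cases $|e_\theta+i(t/s)\chi|\le\Delta$. Combining this with its expectation gives
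$$\Bigl|e_\theta-\frac{\chi}{\mathbb E\chi}g(\theta)\Bigr|\le\Delta+\frac{\chi}{\mathbb E\chi}\mathbb E\Delta,$$
and hence $Y_\lambda\le4\mathbb E\Delta/\lambda$. Moreover,
$$H(s):=G(s)-sG'(s)=\Pr\bigl(\mathrm{Bin}(\tau+1,\tfrac s{1+s})\ge2\bigr)\gtrsim\mathbb E\chi^2.$$
Therefore $n^2Y_\lambda\le A(\Pr(B)+H(s))/\nu$, with $A=C_2n^4$.

The terms involving $B$ contribute to (7) at most
$$\sum_{q\le2n}\ \sum_{\lambda:\,\nu\ge\beta_q}\min(1,A\beta_q/\nu)\lesssim nL.$$
For the other terms put $\ell(s)=sG'(s)/G(s)\in[0,1]$. Since $H$ is increasing, comparison with the integral over the disjoint ranges $G\in[\nu,2\nu)$ bounds their contribution by a constant times
$$\int_0^\infty\min\bigl(1,2A(1-\ell)\bigr)\,\ell\,\frac{ds}s\le\int_0^\infty\min\bigl(1,2A\,\mathrm{dist}(\ell,\mathbb Z)\bigr)\frac{ds}s.$$

The function $G(s)=g(z)|_{z=1/(1+s)}$ is rational, with at most $2n$ zeros and poles $\zeta$ counted with multiplicity. Thus $\ell=\sum_\zeta\pm s/(s-\zeta)$. Put $m_\zeta=\min(s/|\zeta|,|\zeta|/s)$. If $m_\zeta\le1/2$, the corresponding term is within $2m_\zeta$ of an integer. The last integrand is therefore at most $\sum_{\zeta\ne0}\min(1,4Am_\zeta)$. Each summand has integral $2+2\ln(4A)$, which proves (7).

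**Step 4: two norm inequalities.** The first adapts the Hankel argument of Boyd and Doyle (1987). Let $a\ge1$ and $h=\sum_{j=0}^kz^{ja}R_j$. Suppose that the $R_j$ are ratios of polynomials of degree at most $d$, with a common denominator that has no zero in the closed disc. Then
$$\|h\|\le(k+1)(2d+1)\sup_{|z|=1}|h|.\tag{8}$$

To see this, remove the indices $0,a,\dots,ka$, whose coefficients are each at most $\sup|h|$. On each of the $k+1$ remaining intervals, the coefficients obey a linear recurrence of order at most $d$. A square Hankel matrix $(h_{t+i+j})_{i,j}$ with indices in one interval thus has rank at most $d$. Its operator norm is at most $\sup|h|$, since up to reflection it is a submatrix of convolution by $h$. Its diagonal has absolute sum at most its trace norm, hence at most $d\sup|h|$. Two such diagonals cover any finite part of the interval, proving (8).

The second is a Landau–Kolmogorov inequality. If $\|h\|\le1$, then
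$$\|(1-z^a)h\|\le4eL\,\|(1-z^a)^Lh\|^{1/L}.\tag{9}$$
Assume $h\neq0$. For $s\ge0$, the series $\exp(-s(1-z^a))$ has norm 1. Let $p(s)$ be the Taylor polynomial in $s$, of degree $L-1$, of $\exp(-s(1-z^a))h$. Taylor's theorem gives $\|p(s)\|\le2$ on $[0,s_0]$, where $s_0=(L!/\|(1-z^a)^Lh\|)^{1/L}$. Markov's polynomial inequality, applied through linear functionals, gives $\|p'(0)\|\le4L^2/s_0$. Since $L!\ge(L/e)^L$, this proves (9).

**Step 5: summing over scales.** For scales $\lambda\le1$, let $\Phi_\lambda=(\lambda/(\lambda+g))^{2L}$. The series $\lambda/(\lambda+g)$ has nonnegative coefficients of sum 1. Thus
$$\|\Phi_\lambda\|=1,\qquad\|g\Phi_\lambda\|\le2\lambda,\qquad\|(1-\Phi_1)/g\|\le2L.$$
Also $\Phi_{\lambda/2}=\Phi_\lambda\sigma^{2L}$, where $\sigma=\frac12+\frac12\lambda/(\lambda+2g)$ has norm 1 and $(1-\sigma)/g=1/(\lambda+2g)$. Consequently,
$$(\Phi_\lambda-\Phi_{\lambda/2})/g=\Phi_\lambda\Psi_\lambda,\qquad\|\Psi_\lambda\|\le2L/\lambda.\tag{10}$$

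On the circle, $g$ vanishes at $\theta=0$ and has mean 1. We may therefore choose $\theta_\lambda$ with $|g(\theta_\lambda)|=\lambda$. Define
$$w_\lambda=e_{\theta_\lambda}/g(\theta_\lambda),\qquad T_\lambda=\lambda^{-1}\mathbb E\|(1-z^\tau-w_\lambda g)\Phi_\lambda\|.$$

We bound $T_\lambda$ in two ways. Below, $\mu$ ranges over scales. If $\mu\ge\lambda$ is the least such scale with $\theta\in K_\mu$, then $|\lambda/(\lambda+g(\theta))|\le\min(1,2\lambda/\mu)$.

First apply (9) to $\Phi_\lambda$, and then (8) with $k=L$ and $d=2nL$. The $L$-th root of the constant in (8) is bounded, so
$$\mathbb E\|(1-z^\tau)\Phi_\lambda\|\lesssim L\,\mathbb E\sup_\theta|e_\theta|\Bigl|\frac\lambda{\lambda+g(\theta)}\Bigr|^2\lesssim L\sum_{\mu\ge\lambda}(\lambda/\mu)^2S_\mu.$$
Together with (5) and (6), this gives
$$T_\lambda\lesssim L^3+L^2\sum_{\mu\ge\lambda}(\lambda/\mu)N_\mu.$$

Second, for $\mu\ge\lambda$ we have $\mathbb E\sup_{K_\mu}|e_\theta-w_\lambda g(\theta)|\le\mu^2Y_\mu/\lambda$. Applying (8) with $k=1$, and using $2L\ge3$, gives
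$$T_\lambda\lesssim nL\sum_{\mu\ge\lambda}(\lambda/\mu)Y_\mu.$$

Taking the smaller of the two bounds,
$$T_\lambda\lesssim\sum_{\mu\ge\lambda}\Bigl[L^2(\lambda/\mu)N_\mu+L^3\min\bigl(1,(\lambda/\mu)n^2Y_\mu\bigr)\Bigr].$$
For $y\lesssim n^4$ we have $\sum_{j\ge0}\min(1,2^{-j}y)\lesssim L\min(1,y)$. Hence (7) and $\sum_\mu N_\mu\lesssim nL$ yield
$$\sum_{\lambda\le1}T_\lambda\lesssim nL^5.\tag{11}$$
Furthermore, $\mathbb E|w_\lambda-w_{\lambda/2}|$ is at most $2Y_\lambda$, and it is also $O(1+N_\lambda+N_{\lambda/2})$ by (5). Therefore
$$\sum_{\lambda\le1}\mathbb E|w_\lambda-w_{\lambda/2}|\lesssim nL.\tag{12}$$

Finally, for any scale $\lambda_0\le1$, identity (10) gives
$$\frac{(1-z^\tau)(1-\Phi_{\lambda_0/2})}g=(1-z^\tau)\frac{1-\Phi_1}g+\sum_{\lambda_0\le\lambda\le1}(1-z^\tau-w_\lambda g)\Phi_\lambda\Psi_\lambda+\sum_{\lambda_0\le\lambda\le1}w_\lambda(\Phi_\lambda-\Phi_{\lambda/2}).$$
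The first term has norm $O(L)$. The second has expected norm $O(nL^6)$ by (10) and (11). The third has expected norm $O(nL)$ by summation by parts, (12) and $|w_1|\le2$.

As $\lambda_0\to0$, the left side converges coefficientwise to $(1-z^\tau)/g$. Fatou's lemma completes the proof. □
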